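# Sharp Bit Thresholds for Federated Learning by Quantized Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**—The FedQVR algorithm lets heterogeneous edge devices update both a shared model and their control variates with one quantized message per round. Its analysis assumes that the quantizer has relative variance at most one. For its min–max stochastic quantizer, guaranteeing this in dimension $d$ takes about $\frac12\log_2 d$ bits per coordinate, yet the algorithm is run with two bits on millions of parameters. In this paper, we determine how many bits it needs. For strongly convex problems whose local gradients are nonlinear in effectively $k$ directions, $\frac12\log_2(k+\log_2 d)+O(1)$ bits are necessary and sufficient for a dimension-free linear rate. The threshold is thus $\frac12\log_2\log_2 d$ for quadratic losses and $\frac12\log_2 d$ for general smooth ones. Sufficiency holds under partial participation and time-varying heterogeneous local updates, with no rotation before quantization. Necessity holds for every tuning of the algorithm. The analysis also yields a nonconvex rate in which the rank of the problem replaces $d$.

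## I. Introduction

Federated learning (FL) over wireless links is limited by the uplink and by the heterogeneity of the devices. Control variates [2] counter heterogeneity, and quantization shortens the messages. The FedQVR algorithm of Wang et al. [1] combines the two. Each active device performs its own number of local steps and stochastically rounds the result on a uniform grid between its smallest and largest magnitudes. This one message drives the model and the control variates.

The theory and the use of this quantizer are far apart. The analysis in [1] assumes a relative variance $\omega\le1$ along the trajectory. With $B$ bits, however, the worst-case value of $\omega$ is of order $\sqrt d/2^B$. Analyses that allow a large $\omega$ [3]–[6] need a control-variate stepsize of order $1/\omega$, and their complexities grow polynomially in $d$. The experiments in [1] succeed with $B=2$, $d=2{,}513{,}418$ and stepsize $0.3$.

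A worst-case variance cannot settle the matter, because the quantizer works in a closed loop. Rounding errors move the model, the movement changes the next message, and the largest entry of that message sets the size of the next errors. We therefore ask: *how many bits keep this loop stable, and which property of the losses decides the answer?*

### A. Contributions

The deciding property is the number $k$ of directions in which a local gradient is nonlinear. Independent rounding errors form a long vector that is small in every fixed direction. A linear map cannot focus this vector on one coordinate, whereas a nonlinear gradient can.

- **Sufficiency.** FedQVR converges linearly with any constant control-variate stepsize and any $B\ge2$. Quantization multiplies our bound on its convergence time by only $1+O\big(2^{-B}\sqrt{(k+\log d)/N}\big)$, where $N$ is the number of devices (Theorem 2). Near a nondegenerate minimizer of arbitrary $C^2$ losses, one can take $k=1$ (Corollary 1).
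- **Necessity.** With too few bits, FedQVR diverges geometrically on identical strongly convex losses with exact gradients (Theorem 3). This gives the threshold $\frac12\log_2(k+\log_2d)+O(1)$ for all $1\le k\le d$ (Corollary 2).
- **Nonconvex losses.** With $m$ active devices and losses of joint rank $k\le d$, we obtain a round complexity of order $(N+2^{-B}\sqrt{Nk})/(m\epsilon)$ (Theorem 1). The best bounds known to us for this quantizer [5], [6] contain $\sqrt{Nd}$ in place of $\sqrt{Nk}$.

**Synopsis:** Section II discusses related works, and Section III formulates the problem. Section IV gives the convergence analysis, and Section V shows that its bit requirement is sharp. Section VI concludes. All proofs are in the supplementary materials.

## II. Related Works

**Compressed variance reduction:** DIANA [3] introduced the compression of differences from learned shifts, including max-norm quantization. With condition number $\kappa$, it needs $O((1+\omega+\kappa+\kappa\omega/N)\log(1/\epsilon))$ rounds. The additive $\omega$ is unavoidable for worst-case unbiased compressors [7]. For nonconvex FL with exact gradients, SCALLION [4] has complexity of order $(1+\omega)N/(m\epsilon)$. FRECON [5] and DASHA-PP [6] improve this to $(1+(1+\omega)\sqrt N/m)/\epsilon$. All these bounds see the quantizer only through its variance.

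**Quantization with an adaptive range:** LAQ [8] rounds gradient innovations deterministically and follows the error in the max-norm, an idea that we also use. Its rate is not explicit in $d$ and $B$. Explicit guarantees for plain scalar quantizers use on the order of $\log d$ bits per coordinate [9], [10]. We know of no earlier matching thresholds for the stochastic closed loop.

**Removing the dimension:** A random rotation reduces the variance of min–max quantization to $O(4^{-B}\log d)$ [11], and Kashin representations remove $d$ altogether [12], [13]. Compressors have also been designed to exploit the curvature of the losses [14], [15]. Dimension-free bounds for fixed number formats appear in [16]. We keep the encoder unchanged. Our results show that on quadratics it already has the $\log d$ dependence that a rotation provides, and that on general smooth losses it does not.

## III. System Model and Problem Formulation

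### A. Review of FedQVR

The goal is to minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, $d\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms. Device $i$ keeps a control variate $c_i^r$, and the server keeps $c^r=\frac1N\sum_ic_i^r$. We denote the broadcast model by $z^r$, which is $\theta_0^r$ in [1]. Initial values are arbitrary and deterministic. The parameters are $a\in(0,1]$ and $\gamma,\eta>0$.

In round $r$, a uniformly random set $\mathcal A^r$ of $m$ devices is active. Each starts from $x_i^{r,0}=z^r$ and performs $E_i^r\ge1$ steps
$$x_i^{r,t+1}=z^r+\frac{x_i^{r,t}-z^r-\eta\,(g_i(x_i^{r,t})-c_i^r)}{1+\gamma\eta},$$
where $g_i$ is a mini-batch gradient. Put $s_i^r=1-(1+\gamma\eta)^{-E_i^r}$. The device uploads $\Delta_i^r=\mathcal Q(x_i^{r,E_i^r}-z^r)$, quantized with $B_i^r$ bits, and sets $c_i^{r+1}=c_i^r-a\gamma\Delta_i^r/s_i^r$. The server sets
$$z^{r+1}=z^r+\frac1m\sum_{i\in\mathcal A^r}\Delta_i^r-\frac{c^{r+1}}{\gamma}.$$
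Inactive devices keep their control variates. The arrays $E_i^r$ and $B_i^r$ are deterministic. The sets $\mathcal A^r$ are independent of each other and of the seeds used for mini-batches and rounding.

### B. Quantized transmission

Let $K=2^B-1$. The quantizer divides $[\min_j|u_j|,\max_j|u_j|]$ into $K$ equal cells. It independently rounds each $|u_j|$ to an endpoint of its cell, without bias, and keeps the sign [1], [17]. As in [1], $B$ does not count the sign bit. Given $u$, the error $\xi=\mathcal Q(u)-u$ has independent centered coordinates, and
$$\|\xi\|_\infty\le\|u\|_\infty/K.\tag{1}$$
Our convergence results use only these properties and the symmetry and scale invariance of $\mathcal Q$. They therefore also cover layer-wise ranges.

The worst-case relative variance $\omega=\sup_u\mathbb E\|\xi\|^2/\|u\|^2$ is at most $\sqrt d/K$. If $d\ge4K^2+2$, the input $(1,0,t,\dots,t)$ with $t=(d-2)^{-1/2}$ shows that $\omega\ge\sqrt{d-2}/(4K)$.

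Unrolling the local steps gives
$$x_i^{r,t}-z^r=-\sum_{j<t}\eta(1+\gamma\eta)^{j-t}\big(g_i(x_i^{r,j})-c_i^r\big).\tag{2}$$
The coefficients sum to at most $s_i^r/\gamma$, with equality at $t=E_i^r$. Hence the local displacement is $-s_i^ru_i^r/\gamma$, where $u_i^r=G_i^r-c_i^r$ and $G_i^r$ is a convex combination of the local gradients. With $q_i^r=\mathcal Q(u_i^r)=u_i^r+\xi_i^r$, FedQVR becomes
$$c_i^{r+1}=c_i^r+aq_i^r\ \ (i\in\mathcal A^r),\qquad z^{r+1}=z^r-\frac{w^r}{\gamma},\qquad w^r=c^{r+1}+\frac1m\sum_{i\in\mathcal A^r}s_i^rq_i^r.\tag{3}$$

### C. The bit threshold

We measure the error of the state by
$$\Phi^r=\|\nabla f(z^r)\|^2+\Xi^r,\qquad \Xi^r=\frac1N\sum_i\|\nabla f_i(z^r)-c_i^r\|^2.$$
Fix $N$, $m$, an integer $\bar E\ge1$ and a rate $\varepsilon\in(0,1)$. For a class $\mathcal F$ of problems, let $B^\star_\varepsilon(\mathcal F)$ be the least $B\ge1$ for which some tuning $(a,\gamma,\eta)$ gives
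$$\mathbb E\,\Phi^r=O\big((1-\varepsilon)^r\big)\qquad(r\to\infty)$$
with exact gradients and $B_i^r\equiv B$. This must hold for every problem in $\mathcal F$, every initialization and every schedule $1\le E_i^r\le\bar E$. The tuning may depend on $\mathcal F$, and hence on $d$.

## IV. Theoretical Analysis of FedQVR with Few Bits

### A. Assumptions

For $1\le k\le d$, let $\mathcal M_k=\{M\in\mathbb R^{d\times d}:\|M\|\le1,\ \|M\|_F^2\le k\}$.

**Assumption 1 (nonlinear dimension $k$).** Each gradient has the form $\nabla f_i(x)=H_ix+\varphi_i(x)$, with $H_i$ symmetric. For some $\ell\ge0$ and $M_i\in\mathcal M_k$,
$$\|\varphi_i(x)-\varphi_i(y)\|\le\ell\|M_i(x-y)\|\quad\text{for all }x,y,\qquad\|H_i\|+\ell\le L.$$

**Assumption 2.** Given the past, a gradient queried at $x$ satisfies $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3.** The function $f$ is $\mu$-strongly convex, and $H=\frac1N\sum_iH_i\succeq\mu I$. We put $\kappa=L/\mu$.

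Quadratics with arbitrary Hessians have $k=1$ and $\ell=0$. A ridge-regularized linear model with a smooth loss and at most $k$ samples per device has nonlinear dimension $k$. Every smooth problem has nonlinear dimension $d$. If its objective is strongly convex, the choice $H_i=\mu I$ meets Assumption 3 and at most triples $L$. The algorithm does not need to know the decomposition.

Throughout this section we require
$$B_i^r\ge B\ge2,\qquad s_i^r\le1/\sqrt N.\tag{4}$$
The second condition is weaker than the corresponding condition in [1, Theorem 1]. It holds whenever $\gamma\eta E_i^r\le1/\sqrt N$. We treat two settings together.

- *Setting I:* all $H_i=0$, and $p=2$.
- *Setting II:* $\sigma=0$, and $p=2+\log_2d$.

In both, define
$$\rho=\frac{am}{N},\qquad D=2(k+p-2),\qquad\chi=1+\frac{\sqrt{D/N}}{K}.$$

### B. Control of the rounding feedback

We measure a random vector by what a test of dimension $k$ can see of it. Let $\|Y\|_p$ be the $L^p$ norm of $\|Y\|$, conditional on the whole sequence $(\mathcal A^r)$. For a random vector $X$, a sequence $(X^r)$ and a horizon $R$, put
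$$\|X\|_*=\sup_{M\in\mathcal M_k}\|MX\|_p,\qquad\mathcal N_\lambda(X)=\Big(\sum_{r<R}\lambda^r\,\mathbb E\|X^r\|_*^2\Big)^{1/2}.$$
Also put $U_i^r=\big\|\,\|u_i^r\|_\infty\big\|_p$.

**Lemma 1.** *For finitely many scalars $\alpha_i^r$, $i\in\mathcal A^r$, determined by the sampling sequence,*
$$\Big\|\sum_{r,i}\alpha_i^r\xi_i^r\Big\|_*^2\le\frac{D}{K^2}\sum_{r,i}(\alpha_i^rU_i^r)^2.$$

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold in Setting I or II. Let $\gamma\ge400\chi L$ and $1\le\lambda\le1+\rho/8$. Then $e^r=w^r-\nabla f(z^r)$ satisfies*
$$\mathcal N_\lambda(e)\le\frac{110\chi L}{\rho\gamma}\,\mathcal N_\lambda(w)+25\chi\sqrt{\Xi^0/\rho}+60\chi\sigma\Big(\sum_{r<R}\lambda^r\Big)^{1/2}.$$

Lemma 2 has no condition of the form $a\lesssim1/\omega$. By (1), the control variates contract in the max-norm for every $a\le1$, even when their Euclidean error increases.

### C. Convergence analysis

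**Theorem 1.** *Let each $f_i$ be $L$-smooth, with $f_i(x)=f_i(Px)$ for a common orthogonal projection $P$ of rank $k$. The choice $P=I$ is allowed. Suppose that Assumption 2 holds and $F_0=f(z^0)-\inf f<\infty$. If*
$$\gamma\ge\frac{440\chi L}{\rho},\qquad\chi=1+\frac{\sqrt{2k/N}}{2^B-1},$$
*then*
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(z^r)\|^2\le\frac{3\gamma F_0}{R}+5\chi^2\Big(25\sqrt{\frac{\Xi^0}{\rho R}}+60\sigma\Big)^2.$$

**Remark 1.** Take $a$ constant, $\Xi^0=0$ as in [4], and mini-batches large enough that $\sigma^2\ll\epsilon/\chi^2$. An average squared gradient norm of $\epsilon$ is then reached in
$$O\Big(\frac{N+2^{-B}\sqrt{Nk}}{m}\cdot\frac{LF_0}{\epsilon}\Big)$$
rounds. For $k=d$ and $\omega\ge1$, this improves on [4] by a factor of order $\min\{\omega,\sqrt N\}$. It matches [5], [6] when $\omega\gtrsim\sqrt N$, and is weaker when $\omega\ll\sqrt N$. It improves on them when $\omega\gg\sqrt N$ and $k\ll d$. For linear models, $k$ is at most the total number of samples, so the bound is free of $d$.

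**Theorem 2.** *Suppose that Assumptions 1 and 3 hold and that gradients are exact. Let*
$$\gamma\ge\frac{880\Lambda\chi L}{\rho},\qquad\Lambda=\Big(1+\frac{2\ell}{\mu}\Big)\log_2(2\kappa),\qquad\chi=1+\frac{\sqrt{2(k+\log_2d)/N}}{2^B-1}.$$
*Then*
$$\sum_{r\ge0}\Big(1+\frac{\mu}{2\gamma}\Big)^r\,\mathbb E\,\Phi^r\le2dD\,\frac{\gamma^2}{\mu^2}\,\Phi^0.$$

**Remark 2.** For quadratics and constant $a$, Theorem 2 gives $\mathbb E\Phi^r\le\epsilon$ after
$$O\Big(\frac Nm\,\kappa\log(2\kappa)\Big(1+2^{-B}\sqrt{\frac{\log d}{N}}\Big)\log\frac{dN\kappa\Phi^0}{\epsilon}\Big)$$
rounds. Bounds based on $\omega$ contain a term of order $2^{-B}\sqrt d\,\log(1/\epsilon)$. For the values $N=100$, $d=2{,}513{,}418$ and $B=2$ used in [1], the case $k=1$ gives $\chi<1.23$.

**Corollary 1.** *Let each $f_i$ be $C^2$ near a point $x^\star$ with $\nabla f(x^\star)=0$, $\nabla^2f(x^\star)\succeq2\mu I$ and $\|\nabla^2f_i(x^\star)\|\le L-\mu$. Use exact gradients and the parameters of Theorem 2 for $k=1$ and $\ell=\mu$. For every $\delta>0$, if $\|z^0-x^\star\|$ and $\Xi^0$ are small enough, then $\Phi^r=O\big((1+\frac{\mu}{2\gamma})^{-r}\big)$ with probability at least $1-\delta$.*

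The required neighborhood may shrink as $d$ grows.

## V. Sharpness of the Bit Requirement

Both terms in $k+\log_2d$ correspond to an actual instability.

**Theorem 3.** *Fix $N\ge m\ge1$, $0<\mu<L$ and $\alpha_0>0$. There is $c>0$ with the following property. Run FedQVR with exact gradients, $E_i^r\equiv1$, $B_i^r\equiv B\ge1$, $c_i^0=0$, and any tuning with $a/\gamma\ge\alpha_0$. Suppose that*

*(a) $4^B\le c\log_2d$, or*

*(b) $4^B\le ck$, where $k\le d$.*

*Then there are identical losses $f_1=\dots=f_N$, minimized at $0$ and satisfying Assumptions 1 and 3, and a point $z^0\ne0$, such that for all $R$,*
$$\Pr\big(\|z^r\|\ge2^r\|z^0\|\text{ for all }r\le R\big)\ge\big(1-e^{-n^{1/6}}\big)^R.$$
*In case (a), the losses are quadratic and $n\ge d/32$. In case (b), they have nonlinear dimension $k$ and $n\ge k/32$. In particular, $\mathbb E\|z^R\|^2\ge2^R\|z^0\|^2$.*

Let $\mathcal F_{k,d}$ be the class defined by Assumptions 1 and 3 for fixed $\mu<L$. Let $\mathcal F_d^{\rm quad}$ be its subclass with $\ell=0$.

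**Corollary 2.** *For every sufficiently small $\varepsilon>0$, depending only on $N,m,\mu,L$, and all $1\le k\le d$,*
$$B^\star_\varepsilon(\mathcal F_{k,d})=\tfrac12\log_2(k+\log_2d)+O(1),\qquad B^\star_\varepsilon(\mathcal F^{\rm quad}_d)=\tfrac12\log_2\log_2d+O(1).$$
*The $O(1)$ terms are bounded in terms of $N,m,\mu,L,\varepsilon$ alone.*

**Remark 3.** For general smooth losses, the precision demanded by the assumption $\omega\le1$ in [1] is therefore correct up to a constant number of bits. For quadratics, it is exponentially larger than necessary. The instabilities arise without data heterogeneity or gradient noise.

## VI. Conclusion

We have determined, up to an additive constant, the precision at which FedQVR keeps a dimension-free linear rate. It is governed by the nonlinear dimension of the losses, and the ambient dimension enters only through $\log\log d$.

The threshold concerns this algorithm and quantizer, and is not a limit on other encoders. We have assumed equal device weights, and our stepsize constants are conservative, so we do not claim to cover the tuning used in the experiments of [1]. The sharp dependence on $N$ and $\kappa$, and the best rate attainable below the threshold, remain open.

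---

# Supplementary Materials

All norms below are finite over a finite horizon. Indeed, the gradients are Lipschitz and $\|\mathcal Q(u)\|\le\sqrt d\|u\|$. By induction, the iterates are square integrable in Setting I and bounded in Setting II. Auxiliary notation is local to each proof.

## VII. Proof of Lemma 1

The argument is a variant of the smoothness method for martingales [18]. Fix the sampling sequence and $M\in\mathcal M_k$. Order the messages by round and then by device. Consider one term $\alpha\xi$, with quantizer input $u$, and let $Y$ be $M$ times the sum of the preceding terms. Put $\delta=|\alpha|\|u\|_\infty/K$. It suffices to prove
$$\|Y+\alpha M\xi\|_p^2\le\|Y\|_p^2+D\|\delta\|_p^2.\tag{5}$$

Condition on everything before this rounding, which fixes $Y$ and $\delta$. A centered variable in $[-\delta,\delta]$ is dominated in convex order by $\delta$ times a random sign. For a standard Gaussian $Z_j$, we have $\operatorname{sign}Z_j=\mathbb E[\sqrt{\pi/2}\,Z_j\mid\operatorname{sign}Z_j]$. Replacing the coordinates one at a time and using Jensen's inequality gives
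$$\mathbb E\|Y+\alpha M\xi\|^p\le\Psi(\pi/2),\qquad\Psi(s)=\mathbb E\|Y+\sqrt s\,\delta MZ\|^p,$$
where $Z$ is an independent standard Gaussian vector.

For $F(x)=\|x\|^p$ and $\hat x=x/\|x\|$, we have $\nabla^2F(x)=p\|x\|^{p-2}(I+(p-2)\hat x\hat x^\top)$. Hence
$$\operatorname{tr}\big(M^\top\nabla^2F(x)M\big)\le p(k+p-2)\|x\|^{p-2}.$$
Gaussian integration by parts and Hölder's inequality give
$$\Psi'(s)\le\frac p2(k+p-2)\,\|\delta\|_p^2\,\Psi(s)^{1-2/p}.$$
Thus $(\Psi^{2/p})'\le(k+p-2)\|\delta\|_p^2$ wherever $\Psi>0$. Integrating up to $\pi/2<2$ proves (5). Sum over the messages and take the supremum over $M$. ∎

## VIII. Proof of Lemma 2

### A. Properties of the norm

Put $[X]=\max\{\|X\|_*,\ \|\,\|X\|_\infty\|_p\}$, so that $[X]\le\|X\|_p$. The set $\mathcal M_k$ contains the coordinate projections and is closed under right multiplication by contractions. Therefore, for every deterministic matrix $A$,
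$$\|AX\|_*\le\|A\|\|X\|_*,\qquad[X]\le d^{1/p}\|X\|_*,\qquad\mathbb E\|X\|^2\le d\,\mathbb E\|X\|_*^2.\tag{6}$$
In Setting I we have $H_i=0$, and in Setting II we have $d^{1/p}\le2$. In both cases Assumption 1 gives
$$[\nabla f_i(X)-\nabla f_i(Y)]\le2L\|X-Y\|_*.\tag{7}$$

### B. Splitting the control variates

Write $c_i^r=\bar c_i^r+\tilde c_i^r$, with $\bar c_i^0=c_i^0$ and $\tilde c_i^0=0$, and let $\tau_i^0=0$. When $i$ is active, set
$$\bar c_i^{r+1}=(1-a)\bar c_i^r+aG_i^r,\qquad\tilde c_i^{r+1}=(1-a)\tilde c_i^r+a\xi_i^r,$$
$$(\tau_i^{r+1})^2=(1-a)(\tau_i^r)^2+a(U_i^r)^2.$$
Otherwise leave them unchanged. This refines the moving-average description in [1, Lemma 1].

The vector $\tilde c_i^r$ is a combination of past errors $\xi_i^j$. Its weights are nonnegative, sum to at most one, and depend only on the sampling. The number $(\tau_i^r)^2$ is the same combination of the $(U_i^j)^2$. By (1), $K\ge3$, Jensen's inequality and Lemma 1,
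$$\big\|\,\|\tilde c_i\|_\infty\big\|_p\le\frac{\tau_i}3,\qquad\|\tilde c_i\|_*\le\frac{\sqrt D}{K}\tau_i,\qquad\Big\|\frac1N\sum_i\tilde c_i\Big\|_*\le(\chi-1)\Big(\frac1N\sum_i\tau_i^2\Big)^{1/2}\tag{8}$$
in every round. Define
$$y_i^r=[\nabla f_i(z^r)-\bar c_i^r],\qquad V_i^r=9(y_i^r)^2+(\tau_i^r)^2,\qquad\bar V_r=\mathbb E\,\frac1N\sum_iV_i^r.$$
The number $V_i^r$ depends only on $\mathcal A^0,\dots,\mathcal A^{r-1}$, and $\bar V_0=9\Xi^0$.

### C. One round

We drop the index $r$. For an active device, let $b_i=\max_{t<E_i}[g_i(x_i^t)-\nabla f_i(z)]$. Condition (4) gives $s_i\sqrt D/K\le\chi-1$. By (2) and (8),
$$\|x_i^t-z\|_*\le\frac{s_i}{\gamma}\Big(b_i+y_i+\frac{\sqrt D}K\tau_i\Big)\le\frac\chi\gamma(b_i+y_i+\tau_i).$$
Now (7) and $\gamma\ge400\chi L$ give $b_i\le\sigma+(b_i+y_i+\tau_i)/200$. Hence $b_i\le1.01\sigma+0.006\sqrt{V_i}$.

By (8), $U_i\le\bar U_i:=b_i+y_i+\tau_i/3$. Since $y_i+\tau_i/3\le\frac{\sqrt2}3\sqrt{V_i}$,
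$$\sqrt{9b_i^2+\bar U_i^2}\le\sqrt{10}\,b_i+\frac{\sqrt2}3\sqrt{V_i}\le\frac12\sqrt{V_i}+4\sigma.\tag{9}$$

Let $\hat V_i=9[\nabla f_i(z^r)-\bar c_i^{r+1}]^2+(\tau_i^{r+1})^2$. For an inactive device, $\hat V_i=V_i$. For an active one, convexity and (9) give
$$\hat V_i\le(1-a)V_i+a(9b_i^2+U_i^2)\le(1-a/2)V_i+32a\sigma^2.$$
As $\mathcal A^r$ is independent of $V_i^r$,
$$\mathbb E\,\frac1N\sum_i\hat V_i\le(1-\rho/2)\bar V_r+32\rho\sigma^2.\tag{10}$$
By (7), $\sqrt{V_i^{r+1}}\le\sqrt{\hat V_i}+6L\|w^r\|_*/\gamma$. Young's inequality with parameter $\rho/4$ then yields
$$\bar V_{r+1}\le(1-\rho/4)\bar V_r+40\rho\sigma^2+\frac{180L^2}{\rho\gamma^2}\,\mathbb E\|w^r\|_*^2.$$
Multiply by $\lambda^{r+1}$ and sum, using $\lambda(1-\rho/4)\le1-\rho/8$ and $\lambda\le9/8$:
$$\sum_{r<R}\lambda^r\bar V_r\le\frac{72\,\Xi^0}{\rho}+360\sigma^2\sum_{r<R}\lambda^r+\frac{1620L^2}{\rho^2\gamma^2}\,\mathcal N_\lambda(w)^2.\tag{11}$$

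### D. The direction error

By (3),
$$e^r=\frac1N\sum_i\big(\bar c_i^{r+1}-\nabla f_i(z^r)\big)+\frac1N\sum_i\tilde c_i^{r+1}+\frac1m\sum_{i\in\mathcal A^r}s_iq_i.$$
By (8), the first two terms together have $\|\cdot\|_*$-norm at most $\chi(\frac1N\sum_i\hat V_i)^{1/2}$. For the third, (8), Lemma 1 and (9) give
$$s_i\|q_i\|_*\le b_i+y_i+(\chi-1)(\tau_i+U_i)\le\chi\Big(\frac32\sqrt{V_i}+4\sigma\Big).$$
Using (10) and $\mathbb E\frac1m\sum_{i\in\mathcal A^r}V_i^r=\bar V_r$, we obtain
$$\big(\mathbb E\|e^r\|_*^2\big)^{1/2}\le\chi\Big(\frac52\sqrt{\bar V_r}+10\sigma\Big).$$
The lemma follows from (11) and Minkowski's inequality. ∎

## IX. Proof of Theorem 1

Assumption 1 holds in Setting I with $M_i=P$ and $\ell=L$. Put
$$X^2=\sum_{r<R}\mathbb E\|\nabla f(z^r)\|^2,\qquad Z=\chi\big(25\sqrt{\Xi^0/\rho}+60\sigma\sqrt R\big).$$
Since $\mathcal N_1(w)\le X+\mathcal N_1(e)$, Lemma 2 gives $\mathcal N_1(e)\le X/3+4Z/3$.

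We have $f(z^{r+1})=f(z^r-Pw^r/\gamma)$ and $P\nabla f=\nabla f$. Smoothness and $\gamma\ge L$ imply
$$f(z^{r+1})\le f(z^r)-\frac1{2\gamma}\|\nabla f(z^r)\|^2+\frac1{2\gamma}\|Pe^r\|^2.$$
Because $P\in\mathcal M_k$, summation gives
$$X^2\le2\gamma F_0+\mathcal N_1(e)^2\le2\gamma F_0+\tfrac29X^2+\tfrac{32}9Z^2.$$
Hence $X^2\le3\gamma F_0+5Z^2$. Divide by $R$. ∎

## X. Proof of Theorem 2

### A. Proof outline

We work in Setting II and split $w^r$ into two parts. The first is the response of the quadratic part of $f$ to the errors, which we control in $\|\cdot\|_*$. The second contracts in the Euclidean norm and sees the first only through the matrices $M_i$.

Put $\alpha=\mu/\gamma$, $\lambda=1+\alpha/2\le1+\rho/8$ and $\mathcal N=\mathcal N_\lambda$. For $\alpha\le x\le1$,
$$\sqrt\lambda\,(1-x)\le1-3x/4.\tag{12}$$

### B. The linear part

Define $y^0=0$, $\pi^r=Hy^r+e^r$ and $y^{r+1}=y^r-\pi^r/\gamma$. Then
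$$\pi^r=e^r-\sum_{t<r}\frac H\gamma\Big(I-\frac H\gamma\Big)^te^{r-1-t}.$$
Cover the spectrum of $H/\gamma$ by at most $\log_2(2\kappa)$ intervals $[x_j,2x_j]$, where $x_j=2^j\alpha$. By (12),
$$\sum_{t\ge0}\lambda^{(t+1)/2}\Big\|\frac H\gamma\Big(I-\frac H\gamma\Big)^t\Big\|\le\sqrt\lambda\sum_j\sum_{t\ge0}2x_j\Big(1-\frac{3x_j}4\Big)^t\le3\log_2(2\kappa).$$
By (6) and Young's convolution inequality,
$$\mathcal N(\pi)\le4\log_2(2\kappa)\,\mathcal N(e).\tag{13}$$

### C. The nonlinear part

Put $\zeta^r=w^r-\pi^r=\nabla f(z^r)-Hy^r$, $\hat z=z^r-\zeta^r/\gamma$ and $\varphi=\frac1N\sum_i\varphi_i$. Since $z^{r+1}=\hat z-\pi^r/\gamma$,
$$\zeta^{r+1}=\big(\zeta^r+\nabla f(\hat z)-\nabla f(z^r)\big)+\big(\varphi(z^{r+1})-\varphi(\hat z)\big).$$
The first bracket equals $\gamma(T(z^r)-T(\hat z))$, where $T(x)=x-\nabla f(x)/\gamma$ is $(1-\alpha)$-Lipschitz. Thus, pathwise,
$$\|\zeta^{r+1}\|\le(1-\alpha)\|\zeta^r\|+\frac{\ell}{\gamma N}\sum_i\|M_i\pi^r\|.$$
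Take the conditional $L^p$ norm and then the root mean square over the sampling. Since $\zeta^0=\nabla f(z^0)$, (12) and Young's convolution inequality give
$$\mathcal N(\zeta)\le\frac{\|\nabla f(z^0)\|}{\sqrt\alpha}+\frac{2\ell}\mu\,\mathcal N(\pi).\tag{14}$$

### D. Main proof

By (13), (14) and Lemma 2,
$$\mathcal N(w)\le\frac{\|\nabla f(z^0)\|}{\sqrt\alpha}+4\Lambda\,\mathcal N(e),\qquad\mathcal N(e)\le\frac{\mathcal N(w)}{8\Lambda}+25\chi\sqrt{\Xi^0/\rho}.$$
Solving these inequalities and using the lower bound on $\gamma$ yields
$$\mathcal N(w)+\mathcal N(e)\le\frac{9\|\nabla f(z^0)\|}{4\sqrt\alpha}+250\Lambda\chi\sqrt{\Xi^0/\rho}\le Z:=\frac\gamma\mu\sqrt{2\Phi^0}.$$
Hence $\mathcal N(\nabla f(z))\le Z$, and (11) gives $\sum_{r<R}\lambda^r\bar V_r\le Z^2$. By (8),
$$\|\nabla f_i(z^r)-c_i^r\|_*^2\le\Big(y_i^r+\frac{\sqrt D}3\tau_i^r\Big)^2\le\frac{1+D}9V_i^r,$$
with $y_i^r$, $\tau_i^r$ and $V_i^r$ as in Section VIII. Finally, (6) and $D\ge2$ give
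$$\sum_{r<R}\lambda^r\,\mathbb E\Phi^r\le d\Big(1+\frac{1+D}9\Big)Z^2\le dDZ^2.$$
Let $R\to\infty$. ∎

## XI. Proof of Corollary 1

Let $T_i$ be the second-order Taylor polynomial of $f_i$ at $x^\star$. Let $\phi$ be a smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Put
$$\tilde f_i(x)=T_i(x)+\phi\big((x-x^\star)/\epsilon\big)\,\big(f_i(x)-T_i(x)\big).$$
On the ball of radius $2\epsilon$, the remainder $f_i-T_i$, its gradient and its Hessian are $o(\epsilon^2)$, $o(\epsilon)$ and $o(1)$, respectively. For small $\epsilon$, the Hessian of $\tilde f_i-T_i$ therefore has norm at most $\mu/\sqrt d$ everywhere.

The modified losses satisfy Assumptions 1 and 3 with $H_i=\nabla^2f_i(x^\star)$, $\ell=\mu$ and $M_i=I/\sqrt d\in\mathcal M_1$. Their average is minimized at $x^\star$. For these losses, (2) and $\gamma\ge2L$ imply
$$\max_t\|x_i^{r,t}-z^r\|\le\frac2\gamma\|\nabla\tilde f_i(z^r)-c_i^r\|.$$
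Every point queried in round $r$ is thus within $(1/\mu+2\sqrt N/\gamma)\sqrt{\Phi^r}$ of $x^\star$.

By Theorem 2 and Markov's inequality, if $\Phi^0$ is small enough, all queried points lie in the $\epsilon$-ball with probability at least $1-\delta$. On this event, the runs on $f_i$ and $\tilde f_i$ with the same seeds coincide. The rate follows because $\sum_r(1+\frac\mu{2\gamma})^r\Phi^r$ is almost surely finite for the modified run. ∎

## XII. Proof of Theorem 3

### A. Proof outline

We maintain messages that have one large entry and many small ones. The large entry makes the grid coarse, so the small entries are rounded to a sparse vector of much greater length. The loss then spreads this vector out and produces a new large entry.

### B. Key lemmas

The first lemma is a form of the uncertainty principle in [12].

**Lemma 3.** *There is an absolute constant $\epsilon_0>0$ such that, for all large even $n$, some symmetric orthogonal $n\times n$ matrix $W$ satisfies $\|W_{T',T}\|\le\frac12$ for all index sets with $|T|,|T'|\le2\epsilon_0n$.*

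*Proof.* Take $W=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$, where $O$ is a uniformly random orthogonal matrix. For fixed unit vectors $x,y$, the spherical cap bound applied to the two blocks gives
$$\Pr(|y^\top Wx|>1/4)\le4e^{-n/256}.$$
Let $j=\lceil2\epsilon_0n\rceil$. On each support of size $j$, choose a $\frac14$-net of the unit sphere with at most $9^j$ points. There are at most $(9en/j)^j$ points in total. For small $\epsilon_0$, a union bound shows that some $W$ has $|y^\top Wx|\le\frac14$ for all pairs of net points. The norm of each submatrix is at most twice this value. ∎

**Construction.** Let $n$ be the largest power of $16$ not exceeding $d/2$ in case (a), or $k/2$ in case (b). Divide the coordinates into a *bulk* $v\in\mathbb R^n$, *hubs* $h\in\mathbb R^J$, and at least one *idle* coordinate. With $\beta=(L-\mu)/4$, let every device have the loss
$$f(x)=\frac{L+\mu}4\|x\|^2+\frac\beta2\,v^\top Wv+\frac\beta4\,\psi(v,h).$$

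- In case (a), let $J=n^{1/4}$ and $D_0=\ln n$. Divide the bulk into groups $\mathcal G_1,\dots,\mathcal G_J$ of size $g=n/J$, and put $\psi=g^{-1/2}\sum_lh_l\sum_{j\in\mathcal G_l}v_j$.
- In case (b), let $J=1$ and $D_0=n$. Let $\psi$ be half the squared distance from $(v,h)$ to the cone $\{h\ge\|v\|\}$. The projection of $(v,0)$ on this cone is $\frac12(v,\|v\|)$, so $\partial_h\psi(v,0)=-\|v\|/2$.

In both cases $\nabla\psi$ is 1-Lipschitz and vanishes at $0$. The first two terms of $f$ have a Hessian with spectrum in $[\mu+\beta,L-\beta]$. Thus Assumptions 1 and 3 hold. In case (a), $f$ is quadratic. In case (b), take $\ell=\beta/4$ and let $M_i$ project on the $n+1\le k$ coordinates $(v,h)$.

With one local step, $u_i=\nabla f(z)-c_i$. Writing $s=\gamma\eta/(1+\gamma\eta)$, we can express (3) as
$$z^+=z-\frac1{\gamma N}\sum_{i=1}^Nc_i-t\sum_{i\in\mathcal A}q_i,\qquad t=\frac1\gamma\Big(\frac sm+\frac aN\Big).\tag{15}$$
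Note that $t\ge t_0:=\alpha_0/N$ and $a(1+1/\gamma)\le(N+1/t_0)\,t$. Put
$$X=\|z\|+(1+1/\gamma)\max_i\|c_i\|,\qquad\Gamma=\sqrt{D_0}/K,$$
$$C_1=L+1,\qquad C_2=2(m+N+1/t_0)+1,\qquad\nu=\min\{\epsilon_0,\ \mu/2,\ \beta/(30C_2)\}.$$
Then $\|u_i\|\le C_1X$. Call a state *primed* if $X>0$, if $z$ and all $c_i$ vanish on the idle coordinates, and if every device $i$ satisfies:

- **(P1)** at least $\nu n$ bulk entries of $u_i$ have magnitude at least $\nu X/\sqrt n$;
- **(P2)** $\|u_i\|_\infty\ge\nu X\sqrt{D_0/n}$.

**Lemma 4.** *There is $\Gamma_0$, depending only on $N,m,\mu,L,\alpha_0$, such that the following holds for $\Gamma\ge\Gamma_0$. From any primed state and for any active set, with probability at least $1-e^{-n^{1/6}}$, the next state is primed and $\|z^+\|\ge2X$.*

*Proof.* The letter $C$ denotes constants that depend only on $N,m,\mu,L,\alpha_0$. The notation $o(\cdot)$ refers to $\Gamma\to\infty$, uniformly in the state, the tuning, $n$ and $B$. Since $n\ge\Gamma^2$, also $n\to\infty$. The idle coordinates remain zero.

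*Step 1: the rounding variance is large.* Because of the idle coordinates, device $i$ rounds to multiples of $\delta_i=\|u_i\|_\infty/K$. By (P2),
$$\nu\Gamma X/\sqrt n\le\delta_i\le C_1X.$$
At most $4C_1^2X^2/\delta_i^2=o(n)$ entries of $u_i$ exceed $\delta_i/2$ in magnitude. Every other entry has rounding variance
$$|u_{ij}|(\delta_i-|u_{ij}|)\ge|u_{ij}|\delta_i/2.$$
Let $\Sigma$ be the total variance of the bulk errors of the active devices, and let $\delta=\max_{i\in\mathcal A}\delta_i$. By (P1),
$$\Sigma\ge\tfrac14\nu^2\sqrt n\,X\delta,\qquad\text{and hence}\qquad X=o(\sqrt\Sigma),\quad\delta^2\le C\Sigma/\sqrt n.\tag{16}$$

*Step 2: the rounded vector is long and sparse.* Let $\xi_i$ now denote the bulk error of device $i$, and put $\xi=\sum_{i\in\mathcal A}\xi_i$. Each of $\|\xi\|^2$ and $\sum_i\|\xi_i\|^2$ has mean $\Sigma$ and is a sum of independent variables in $[0,m^2\delta^2]$.

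Let $T$ be the set of bulk coordinates on which some $q_i$ is nonzero. Its size is a sum of independent indicators, with mean at most $\sum_{i\in\mathcal A}\sqrt n\|u_i\|/\delta_i=o(n)$. By (16) and the Chernoff and Hoeffding bounds, with probability at least $1-3e^{-\sqrt n/C}$,
$$\|\xi\|^2\ge\Sigma/2,\qquad\sum_{i\in\mathcal A}\|\xi_i\|^2\le2\Sigma,\qquad|T|\le\epsilon_0n.\tag{17}$$

The hub errors of each device have norm at most $\sqrt J\delta=o(\sqrt\Sigma)$. Let $q$ be the bulk part of $\sum_{i\in\mathcal A}q_i$, which is supported on $T$. Put $Y=t\sqrt\Sigma\ge t_0\sqrt\Sigma$. On the event (17), we have $t\|q\|\ge Y/2$ and $\|q_i\|\le2\sqrt\Sigma$. By (15),
$$v^+=-tq+o(Y),\qquad h^+=o(Y),\qquad X^+\le C_2Y.\tag{18}$$
Moreover, each $c_i^+$ has norm $o(Y)$ outside $T$. In particular, $\|z^+\|\ge\|v^+\|\ge Y/3\ge2X$.

*Step 3: (P1) is restored.* Assume (17), and fix any device $i$. The bulk part of $u_i^+$ is
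$$\frac{L+\mu}2v^++\beta Wv^++\frac\beta4\nabla_v\psi(v^+,h^+)-(c_i^+)_{\rm bulk}.$$
Let $T'$ consist of $T$ and the positions of the $\lfloor\epsilon_0n\rfloor$ largest magnitudes in this vector. By Lemma 3, $Wq$ has norm at least $\|q\|/2$ outside $T'$. By (18), the displayed vector has norm at least
$$\frac\beta2t\|q\|-\frac\beta4t\|q\|-o(Y)\ge\frac{\beta Y}{10}$$
outside $T'$. Some entry outside $T'$ therefore has magnitude at least $\beta Y/(10\sqrt n)$, and so do the $\lfloor\epsilon_0n\rfloor$ largest entries. Since $\nu X^+\le\beta Y/30$, (P1) holds.

*Step 4: (P2) is restored.* It suffices to find, for each $i$, a hub entry of $u_i^+$ of magnitude at least
$$\frac{\beta Y}{30}\sqrt{D_0/n}.\tag{19}$$
In case (b), (18) shows that the hub entry is $-\frac\beta8\|v^+\|+o(Y)$. This gives (19).

In case (a), we argue without conditioning on (17). Let $\Sigma_l$ be the part of $\Sigma$ that comes from $\mathcal G_l$. Each rounding variance is at most $\delta|u_{ij}|$. By Cauchy–Schwarz and (16),
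$$\sum_l\Sigma_l^2\le\delta^2mg\sum_{i\in\mathcal A}\|u_i\|^2\le C\Sigma^2/J.$$
Call a group *heavy* if $\Sigma_l\ge\Sigma/(2J)$. The heavy groups carry at least $\Sigma/2$, so Cauchy–Schwarz shows that there are at least $J/C$ of them.

Condition on the hub errors. Hub entry $l$ of $u_i^+$ is then a constant minus
$$\frac{\beta t}{4\sqrt g}S_l,\qquad S_l=\sum_{j\in\mathcal G_l}(\xi)_j.$$
The $S_l$ are independent. Each has variance $\Sigma_l$ and is a sum of independent centered variables bounded by $\delta$. For a heavy group, the Berry–Esseen theorem bounds the distance between the distribution function of $S_l/\sqrt{\Sigma_l}$ and the standard normal one by
$$C\delta/\sqrt{\Sigma_l}\le Cn^{-1/8}.$$

The normal tail at $\sqrt{(\ln n)/10}$ is $n^{-1/20-o(1)}$. Hence each of the two events
$$\pm S_l\ge\sqrt{\Sigma_l(\ln n)/10}$$
has probability at least $n^{-1/16}$. Whatever the constant is, one of these events makes the magnitude of the hub entry at least
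$$\frac{\beta t}4\sqrt{\frac{\Sigma\ln n}{20n}},$$
which exceeds (19). The probability that, for some device, no hub reaches (19) is therefore at most $N\exp(-n^{3/16}/C)$.

Adding the failure probability of (17) gives less than $e^{-n^{1/6}}$ for large $\Gamma$. ∎

### C. Main proof

By strong convexity, $\nabla f$ is a bijection. Choose $z^0$ so that $\nabla f(z^0)$ equals $n^{-1/2}$ on the bulk, $1$ on the first hub, and $0$ elsewhere. Then $z^0$ vanishes on the idle coordinates, and $0<X=\|z^0\|\le\sqrt2/\mu$. Since $\nu X\le1$ and $D_0\le n$, the initial state is primed.

For small enough $c$, either hypothesis of the theorem implies $\Gamma\ge\Gamma_0$. Apply Lemma 4 in successive rounds. ∎

## XIII. Proof of Corollary 2

*Upper bound.* Take $a=\frac12$ and
$$\gamma=\frac{1760(1+2\kappa)\log_2(2\kappa)L}{\rho},\qquad\eta=\frac1{\gamma\bar E\sqrt N}.$$
These values do not depend on $k$ or $d$. If $B\ge2$ and $2^B-1\ge\sqrt{2(k+\log_2d)/N}$, then $\chi\le2$ and (4) holds. Theorem 2 gives every rate $\varepsilon\le\mu/(4\gamma)$. For quadratics, take $k=1$.

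*Lower bound.* Suppose that some tuning attains the rate $\varepsilon$ with $B$ bits. Apply it to $f_i=\frac\mu2\|x\|^2$ with one local step. By (15) and unbiasedness, each coordinate of $(\mathbb Ez^r,\mathbb Ec^r)$ evolves by a matrix $A$ with
$$I-A=\begin{pmatrix}tm\mu&1/\gamma-tm\\-\rho\mu&\rho\end{pmatrix},\qquad\det(I-A)=\frac{\rho\mu}\gamma.$$
The rate holds from every initialization, so by Jensen's inequality both eigenvalues of $A$ have modulus at most $\sqrt{1-\varepsilon}\le1-\varepsilon/2$. Hence $\rho\mu/\gamma\ge\varepsilon^2/4$, and so $a/\gamma\ge\alpha_0:=\varepsilon^2/(4\mu)$.

Since $\Phi^r\ge\mu^2\|z^r\|^2$ on the instances of Theorem 3, that theorem now forces $4^B>c\max\{k,\log_2d\}$ for $\mathcal F_{k,d}$, and $4^B>c\log_2d$ for $\mathcal F_d^{\rm quad}$. Taking logarithms completes the proof. ∎
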